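\documentclass[11pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\palgo}{\texttt{ProjFGD}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Xo}{X^{\star}}
\newcommand{\Uo}{U^{\star}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{Dist}
\DeclareMathOperator{\diag}{diag}
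\DeclareMathOperator{\rank}{rank}

\title{The query complexity of projected Burer-Monteiro methods\\ under general norm constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a strongly convex problem over $n\times n$ positive semi-definite matrices can be solved by projecting only Burer-Monteiro factors onto the constraint set. Suppose that the optimum has rank $r$ and the factors have $k$ columns. Let $\gamma$ be the normalized size of the negative part of the gradient at the optimum. The number of projections needed is governed by $\Gamma=\gamma(n-k)/(n-r)$, and it has two sharp thresholds. For $\Gamma<1$, polynomially many projections suffice. For $1<\Gamma<2$, they suffice from a warm start, but finding a warm start takes $\exp(\Omega(r(n-k)))$ projections. For $\Gamma>2$, every randomized algorithm needs that many to reduce its initial error by ten percent, however small that error is, and the order of this exponent is optimal.

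The hard instances are perfectly conditioned, and one projection in the matrix space solves them. For $k=r$, the Projected Factored Gradient Descent method of Park et al.\ attains the second threshold: we prove that it converges locally and linearly on every faithful convex constraint set when $\gamma<2$.
\end{abstract}

\section{Introduction}
This paper concerns the convex program
\begin{equation}\label{eq:P}
\underset{X}{\text{minimize}}\quad f(X)\qquad\text{subject to}\quad X\in\K,
\end{equation}
where $f$ is $\mu$-strongly convex and $L$-smooth, $\K$ is a convex set of $n\times n$ positive semi-definite (PSD) matrices, and the optimum $\Xo$ has rank $r$. The Burer-Monteiro substitution \cite{BM}, with a factor of \emph{width} $k\ge r$, turns it into
\begin{equation}\label{eq:BM}
\underset{U\in\R^{n\times k}}{\text{minimize}}\quad f(UU^\top)\qquad\text{subject to}\quad U\in\C_k(\K):=\{U\in\R^{n\times k}:UU^\top\in\K\}.
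\end{equation}
Park, Kyrillidis, Bhojanapalli, Caramanis and Sanghavi \cite{Park} apply projected gradient descent to \eqref{eq:BM}, under the name \palgo. The method runs whenever one can project onto the factor constraint. Its local convergence theorem, however, assumes that this projection is a rescaling, as it is for the Frobenius ball. Two questions are left open in \cite{Park}: whether the guarantee extends to more general constraints, and whether there is a simple initialization under weaker conditions.

\paragraph{Our approach.}
We treat the projection onto $\C_k(\K)$ as an oracle and ask what any algorithm can do with it. We work with the following constraints.

\begin{assumption}\label{ass:K}
The set $\K$ is compact and convex, contains a positive definite matrix, and is \emph{hereditary}: if $X\in\K$ and $0\preceq Y\preceq X$, then $Y\in\K$.
\end{assumption}

Then every $\C_k(\K)$ is the unit ball of a norm, and it represents the matrices of rank at most $k$ in $\K$ exactly. Examples are Schatten norm bounds, upper bounds on the diagonal, and their intersections with inequalities $\ip{E_i}{X}\le 1$ for $E_i\succeq0$.

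The answer depends on how strongly the objective pushes against the constraint. Let $\sigma>0$ and $\gamma\ge0$ satisfy
\begin{equation}\label{eq:gamma}
\rank(\Xo)=r,\qquad \sigma_r(\Xo)\ge\sigma,\qquad \nabla f(\Xo)\succeq-\gamma\mu\sigma I,
\end{equation}
and define
\[
\Gamma:=\gamma\cdot\frac{n-k}{n-r}.
\]
One can take $\gamma=0$ exactly when $\Xo$ minimizes $f$ over the whole PSD cone. For a trace constraint, the least valid $\gamma\mu\sigma$ is the Lagrange multiplier.

\paragraph{Contributions.}
For $r\le n/2$ and fixed $\Gamma$, the worst-case number of projections is as follows.
\begin{center}
\begin{tabular}{lccc}\toprule
& $\Gamma<1$ & $1<\Gamma<2$ & $\Gamma>2$\\ \midrule
No initial point & polynomial & $\exp(\Omega(r(n-k)))$ & $\exp(\Omega(r(n-k)))$\\
Initial point near $\Xo$ & polynomial & polynomial & $\exp(\Theta(r(n-k)))$\\ \bottomrule
\end{tabular}
\end{center}
The last entry holds up to polynomial factors. Neither threshold depends on the condition number of $f$ or of $\Xo$.
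\begin{itemize}[leftmargin=0.4cm]
\item The lower bounds (Theorem \ref{thm:lower}) apply to randomized algorithms that know $f$ completely and have unlimited computing power. For $r=1$ and $\Gamma>2$, the hard constraints can be taken arbitrarily close to the trace constraint of \cite{Park}.
\item One deterministic algorithm attains both thresholds at every width (Theorem \ref{thm:upper}). For example, when $r=1$ and $\gamma=4$, the critical width is asymptotically $3n/4$ without a warm start and $n/2$ with one.
\item At $k=r$ we have $\Gamma=\gamma$, and \palgo{} itself attains the local threshold (Theorem \ref{thm:fgd}). Thus the rescaling assumption of \cite{Park} can be dropped when $\gamma<2$. When $\gamma>2$, no method based on factored projections has such a guarantee for general constraints.
\end{itemize}

\subsection{Related work}
The analysis of \cite{Park} extends the unconstrained one of \cite{BKS} and is applied to tomography in \cite{QST}. Chen and Wainwright \cite{CW} allow general convex factor constraints. They prove convergence up to a statistical tolerance, under descent and smoothness conditions that are checked for each model. Bai, Duchi and Mei \cite{BDM} prove local linear convergence of exact penalty methods for explicitly given constraints. Conditions resembling \eqref{eq:gamma} occur when the only constraint is on the rank: Ha, Liu and Barber \cite{HLB}, building on \cite{BH}, show that $\|\nabla f(\Xo)\|_2<\mu\sigma_r(\Xo)$ excludes spurious stationary points near $\Xo$.

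The width needed by a factorization has mostly been studied through its landscape. With no constraint beyond $X\succeq0$, Zhang \cite{Zhang22} shows that any $k\ge r$ with $k>\frac14(L/\mu-1)^2r$ excludes spurious local minima. McRae and Zhang \cite{MZ} give sharp results under nuclear norm regularization. With constraints, spurious critical points or minima are constructed for linear semidefinite programs in \cite{WW}, for Max-Cut up to width $n/2$ in \cite{OSV}, and for nonnegative factors in \cite{Zhang25}. These examples obstruct local search, but do not rule out restarts or a better initialization. Our lower bounds rule those out as well, within the oracle model. We know of no earlier query lower bound, or matching algorithm, for \eqref{eq:P} in this model.

Hiding a random point just outside a ball is a classical device in oracle lower bounds for norm maximization; see Brieden et al.\ \cite{Brieden}. Song and Parrilo \cite{SP} prove a related geometric statement: for $k=o(n)$, approximating the PSD cone requires exponentially many $k$-dimensional restrictions. Our hidden point must also be the exact optimum of a strongly convex program, arbitrarily close to a known point. We arrange this by hiding a cutting plane along with it. Our algorithm uses the Nystr\"om approximation, which appears in semidefinite programming in \cite{Sketchy}, and the Fantope projection of \cite{Fantope}.

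\paragraph{Roadmap.}
Section \ref{sec:prelim} defines the model, and Section \ref{sec:main} states the results. Section \ref{sec:app} returns to the two constraints used in \cite{Park}. Section \ref{sec:disc} discusses limitations. All proofs follow the references.

\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Notation.}
We write $\ip{X}{Y}=\tr(X^\top Y)$, and use $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The Euclidean projection onto a closed convex set $\mathcal S$ is $\Pi_{\mathcal S}$. A \emph{projector} is a symmetric idempotent matrix. For factors, $\dist(U,\Uo)=\min_O\|U-\Uo O\|_F$ over orthogonal $O$. Throughout, $1\le r\le k<n$ and
\[
m:=n-r,\qquad q:=\frac{n-k}{m}\in(0,1],\qquad\text{so that}\quad\Gamma=\gamma q.
\]

\noindent\textbf{Assumptions.}
The function $f$ is defined on all symmetric matrices, and $\mu$ and $L$ refer to the Frobenius norm. Under Assumption \ref{ass:K}, convexity of $\C_k(\K)$ follows from
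\[
(sU+(1-s)V)(sU+(1-s)V)^\top\preceq sUU^\top+(1-s)VV^\top,\qquad 0\le s\le1.
\]
Fix $a,R>0$ such that $aI\in\K$ and $\tr X\le R$ on $\K$.

\begin{definition}
An \emph{instance} is a pair $(f,\K)$ satisfying Assumption \ref{ass:K} and \eqref{eq:gamma}. A \emph{width-$k$ algorithm} is given $f$, the numbers $r,\gamma,\mu,L,\sigma,a,R$, and possibly an initial point $X_0$. It learns about $\K$ only through adaptive queries $Y\mapsto\Pi_{\C_k(\K)}(Y)$, for $Y\in\R^{n\times k}$. It may be randomized, and it outputs a symmetric matrix $\widehat X$ of any rank.
\end{definition}

We count queries only, and allow exact real arithmetic. Our upper bounds depend on the logarithm of
\[
\Lambda:=2+\gamma+\frac L\mu+\frac Ra+\frac R\sigma+\frac{\|\nabla f(0)\|_F}{\mu\sigma}.
\]

\section{Two thresholds for factored projections}\label{sec:main}

\subsection{When do factored projections fail?}

\begin{theorem}[Lower bounds]\label{thm:lower}
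Let $0<\delta\le1$, $n\ge12/\delta$ and $r\le n/2$, and put
\[
p_T:=9(T+1)\exp\left(-\delta^3r(n-k)/21000\right).
\]
In each case below there are a fixed objective $f(X)=\frac12\|X-M\|_F^2$ and a random set $\K$ with the stated property. Every realization is an instance with $\mu=L=\sigma=1$, $a=\delta/(2n)$ and $R=r$, and its optimum is a projector.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\Gamma\ge1+\delta$. Every width-$k$ algorithm with no initial point and at most $T$ queries satisfies
\[
\Pr\left[\|\widehat X-\Xo\|_F\le\tfrac12\right]\le p_T.
\]
\item Suppose that $\Gamma\ge2+\delta$, and let $0<\rho\le\delta/6$ be arbitrary. There is a fixed rank-$r$ matrix $X_0$ for which $X_0\in\K$ and $\|X_0-\Xo\|_F\le\rho\sqrt{2r}$ always hold. Every width-$k$ algorithm that is given $X_0$ and makes at most $T$ queries satisfies
\[
\Pr\left[\|\widehat X-\Xo\|_F\le0.9\,\|X_0-\Xo\|_F\right]\le p_T.
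\]
\end{enumerate}
\end{theorem}

The bound in (b) does not depend on $\rho$. In both cases $\Xo=\Pi_\K(M)$, and $\K$ has a semidefinite representation of size $O(n)$. So the instances are easy convex programs, and the exponential cost comes from the restriction to factors.

The construction starts from the known set
\begin{equation}\label{eq:B}
\B:=\{X:0\preceq X\preceq I,\ \tr X\le\tau\},\qquad 0<\tau<r,
\end{equation}
and adds a random rank-$r$ projector $\Xo$. A query sees $\Xo$ through its compression to a $k$-dimensional subspace. If the compression loses at least $r-\tau$ of the trace, it falls back inside $\B$ and cannot be detected.

\subsection{Matching guarantees}
For a rank-$k$ projector $P$, define
\[
\K_P:=\{X\succeq0:XP=X'P\text{ for some }X'\in\K\},\qquad F_P(X):=f(X)+\gamma\mu\sigma\ip{I-P}{X}.
\]
The set $\K_P$ is closed and convex, and it contains $\K$. The penalty in $F_P$ charges for the part of $X$ that the relaxed constraint no longer controls. Let $X_P$ be the minimizer of $F_P$ over $\K_P$.

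Algorithm \ref{alg} averages several such minimizers. It chooses the projectors using the Fantope $\mathcal F:=\{W:0\preceq W\preceq I,\ \tr W=r\}$.

\begin{algorithm}[ht]
\caption{Averaged subspace relaxations}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an instance and a point $X_0$. If no point is supplied, set $X_0=0$.
\FOR{$t=0,1,2,\dots$}
\STATE $W_t=\Pi_{\mathcal F}(2X_t/\sigma)$.
\STATE Write $I-q(I-W_t)$ as a convex combination $\sum_jw_jP_j$ of at most $n$ rank-$k$ projectors.
\STATE $X_{t+1}=\sum_jw_jX_{P_j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The matrix in line 4 has eigenvalues in $[0,1]$ that sum to $k$. Such vectors form a polytope of dimension $n-1$ with $0/1$ vertices, so the decomposition exists by Carath\'eodory's theorem.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\delta,\varepsilon\in(0,1]$. There is $Q=\mathrm{poly}(n,\log(\Lambda/(\delta\varepsilon)))$ such that, in each case below, a deterministic width-$k$ algorithm returns $\widehat X$ with $\|\widehat X-\Xo\|_F\le\varepsilon\sigma$ on every instance.
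\begin{enumerate}[label=(\alph*)]
\item If $\Gamma\le1-\delta$, it needs no initial point and makes at most $Q/\delta$ queries.
\item If $\Gamma\le2-\delta$ and $\|X_0-\Xo\|_F\le\delta\sigma/8$, it makes at most $Q/\delta$ queries.
\item If $\Gamma\ge1$ and $\|X_0-\Xo\|_F\le\sigma/4$, it makes at most $(1+8\sqrt\Gamma)^{r(n-k)}Q$ queries.
\end{enumerate}
\end{theorem}

Parts (a) and (b) use Algorithm \ref{alg}, with each $X_P$ computed approximately. Part (c) uses a search over a net, and shows that the exponent in Theorem \ref{thm:lower}(b) has the right order.

At width $r$, the local threshold is also attained with one projection per iteration.

\begin{theorem}[\palgo{} for general convex constraints]\label{thm:fgd}
Let $\K$ be any closed convex set of PSD matrices for which \eqref{eq:gamma} holds with $\gamma\le2-\delta$, where $0<\delta\le1$. Let $\C\subseteq\C_r(\K)$ be closed, convex and \emph{faithful}, meaning that it contains every $\Uo\in\R^{n\times r}$ with $\Uo U^{\star\top}=\Xo$. Suppose that
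\[
U_0\in\C,\qquad \dist(U_0,\Uo)\le\frac\delta{12}\sqrt{\frac{\mu\sigma}{L}},\qquad
0<\eta\le\frac1{4(L\|\Xo\|_2+\|\nabla f(\Xo)\|_2)}.
\]
Then the iterates $U_{t+1}=\Pi_\C\left(U_t-\eta\nabla f(U_tU_t^\top)U_t\right)$ satisfy
\[
\dist(U_t,\Uo)^2\le2\left(1-\frac{\delta\eta\mu\sigma}6\right)^{t-1}\dist(U_0,\Uo)^2\qquad\text{for all }t\ge1.
\]
\end{theorem}

\noindent\textbf{Key lemmas.}
Theorem \ref{thm:upper} rests on two facts. The first bounds the error of one relaxation.

\begin{lemma}[Relaxation lemma]\label{lem:relax}
Membership in $\K_P$ can be decided with one query. Moreover,
\begin{align}
F_P(X)&\ge f(\Xo)+\tfrac\mu2\|X-\Xo\|_F^2\qquad\text{for all }X\in\K_P,\label{eq:growth}\\
\|X_P-\Xo\|_F^2&\le\gamma\sigma\ip{I-P}{\Xo}.\label{eq:relax}
\end{align}
\end{lemma}

The second converts an estimate of $\Xo$ into an estimate of its range. Its two bounds produce the two thresholds.

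\begin{lemma}[Rounding lemma]\label{lem:round}
Let $X$ be symmetric, $e=\|X-\Xo\|_F$ and $W=\Pi_{\mathcal F}(2X/\sigma)$. Then
\[
\sigma\ip{I-W}{\Xo}\le e^2,\qquad\text{and}\qquad
\sigma\ip{I-W}{\Xo}\le\frac{e^2}{2(1-2e/\sigma)}\quad\text{if }e\le\frac\sigma4.
\]
\end{lemma}

\subsection{Main differences with \cite{Park}}
The convergence theorem of \cite{Park} restricts the projection and allows any $\gamma$. Theorem \ref{thm:fgd} allows any projection and restricts $\gamma$. Theorem \ref{thm:lower}(b) shows that both restrictions cannot be removed, and that the constant $2$ cannot be raised.

Two initializations appear in \cite{Park}. The analyzed one is $\Pi_\K(-\nabla f(0)/L)$, which equals $\Xo$ on all our hard instances. The practical one replaces $\Pi_\K$ by a PSD projection followed by a factored projection. It is therefore a width-$r$ algorithm. By Theorem \ref{thm:lower}(a), once $\gamma>1$, no procedure of this kind can guarantee a point in the basin of attraction with polynomially many projections.

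\begin{remark}
Our proof does not use the descent lemma of \cite[Lemma 3.3]{Park}, which can fail as stated when $\gamma\ge2$. Take the unit disc in $\R^2$, $u^\star=e_1$ and $f(X)=\frac12\|X-e_1e_1^\top-\gamma I\|_F^2$. From $u=(\cos\phi,\sin\phi)$, the gradient step gives $\tilde u=(b\cos\phi,(b-\eta)\sin\phi)$, where $b=1+\eta\gamma$. After expanding squares, the lemma asserts that
\[
\frac{\|\tilde u-u^\star\|^2-(\|\tilde u\|-1)^2}{\|u-u^\star\|^2}\le1-\frac{3\eta}{10}.
\]
The numerator is $2(\|\tilde u\|-\tilde u_1)$. As $\phi\to0$, the left side therefore tends to $(b-\eta)^2/b>1+\eta(\gamma-2)\ge1$. The iteration itself still contracts here, so the example does not contradict the convergence theorem of \cite{Park}.
\end{remark}

\section{Applications}\label{sec:app}
We now examine the constraints from the two applications in \cite{Park}. The negative statements are worst-case results about these constraints, and do not assume a measurement model.

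\subsection{Quantum state tomography: the trace constraint}
Suppose that the trace bound is supplemented by upper bounds on the expectations of PSD observables. The factored projection is in general no longer a rescaling. Theorem \ref{thm:fgd} still gives local linear convergence when $\gamma<2$, and its radius and rate do not depend on the number of observables.

For larger $\gamma$, a guarantee for the trace constraint is not stable under perturbation of the constraint. The proof of Theorem \ref{thm:lower}(b) shows that its sets satisfy
\begin{equation}\label{eq:sandwich}
(1+\rho)^{-1}\B\subseteq\K\subseteq(1+\rho)\B.
\end{equation}
For $r=1$, the set $\B$ is exactly $\{X\succeq0:\tr X\le\tau\}$, and $\rho$ may be as small as we like. Except with probability $p_T$, each of the $T$ answers that an algorithm receives is the rescaling assumed in \cite{Park}.

\subsection{Sparse phase retrieval: the $\ell_1$ constraint}
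Let $\K=\{X\succeq0:\sum_{ij}|X_{ij}|\le\lambda^2\}$. Since $\sum_{ij}|u_iu_j|=\|u\|_1^2$, the set $\C_1(\K)$ is the $\ell_1$ ball of radius $\lambda$. Theorem \ref{thm:fgd} thus applies whenever the optimum has rank one and $\gamma<2$. It gives a basin whose radius does not depend on $n$. The threshold is sharp for this particular constraint too.

\begin{proposition}\label{prop:l1}
Fix $\gamma>2$. There is $\lambda$ such that the following holds for all large $n$. For some $f(X)=\frac12\|X-M\|_F^2$, condition \eqref{eq:gamma} holds with $r=\mu=\sigma=1$, and there is a vector $u$ with
\[
0<\|uu^\top-\Xo\|_F=O_\gamma(n^{-1/2})
\]
that is a fixed point of \palgo{} on the $\ell_1$ ball for every step size.
\end{proposition}

\section{Discussion}\label{sec:disc}
For general norm constraints, a warm start doubles the value of $\gamma$ that factored projections can handle efficiently. Increasing the width multiplies that value by $(n-r)/(n-k)$, so it helps appreciably only when $k$ is proportional to $n$.

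Our lower bounds concern oracle access to the constraint. They do not apply to methods that read an explicit description of $\K$, such as penalty methods. Algorithm \ref{alg} stores full matrices and serves to locate the thresholds. It would be useful to attain them with $O(nk)$ memory, as \palgo{} does for the local threshold at $k=r$. We also leave open the boundary cases $\Gamma=1$ and $\Gamma=2$.

\appendix

\section{Proofs of the lower bounds}

We use the following concentration inequality \cite[Theorem 5.17]{Meckes}. If $\varphi$ is $1$-Lipschitz on $SO(N)$ in the Frobenius norm, then under Haar measure $\Pr[\varphi\ge\E\varphi+u]\le e^{-(N-2)u^2/24}$ for $u\ge0$.

A \emph{random $N\times s$ frame} $V$ consists of the first $s$ columns of a Haar matrix in $SO(N)$. For $N\ge4$ it satisfies $\E V=0$ and $\E VV^\top=(s/N)I$.

\begin{lemma}\label{lem:conc}
Let $N\ge4$, let $\varphi$ be a $1$-Lipschitz function of a random $N\times s$ frame, and let $u\ge0$. Then $\Pr[\varphi\le\E\varphi-u]\le e^{-Nu^2/48}$. If $\varphi\ge0$, then also
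\[
\Pr\left[\varphi\le(\E\varphi^2)^{1/2}-u\right]\le8e^{-Nu^2/96}.
\]
\end{lemma}
\begin{proof}
Since $N-2\ge N/2$, the cited inequality bounds each tail by $e^{-Nu^2/48}$. Integrating gives $\operatorname{Var}\varphi\le v^2$, where $v:=\sqrt{96/N}$. Hence $\E\varphi\ge(\E\varphi^2)^{1/2}-v$ when $\varphi\ge0$. Apply the first bound, together with $(u-v)_+^2\ge u^2/2-v^2$ and $e^2<8$.
\end{proof}

\subsection{The hidden constraint}
Let $\B$ be as in \eqref{eq:B}. Let $\Xo$ be a rank-$r$ projector, and let $M$ be such that $A:=M-\Xo$ satisfies $0\preceq A\preceq\gamma I$. Define
\begin{align*}
\Hs&:=\{X:\ip{A}{X-\Xo}\le0\},\\
\K&:=\left\{X\in\Hs:0\preceq X\preceq X'\text{ for some }X'\in\operatorname{conv}(\B\cup\{\Xo\})\right\}.
\end{align*}
The set $\K$ is compact and convex, and it is hereditary because $A\succeq0$. It contains $\Xo$ and $\B\cap\Hs$, and its elements have trace at most $r$. Writing $X'=B+z\Xo$, with $0\le z\le1$, $0\preceq B\preceq(1-z)I$ and $\tr B\le(1-z)\tau$, gives a semidefinite representation.

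For $f(X)=\frac12\|X-M\|_F^2$ we have $\nabla f(\Xo)=-A$. Since $\K\subseteq\Hs$, the point $\Xo$ is the optimum, and \eqref{eq:gamma} holds with $\mu=\sigma=1$.

\begin{lemma}\label{lem:hide}
Let $Y\in\R^{n\times k}$, let $P$ be a projector with $PY=Y$, and let $Z=\Pi_{\C_k(\B)}(Y)$. Suppose that
\[
\text{(i)}\quad\ip{I-P}{\Xo}\ge r-\tau,\qquad\qquad\text{(ii)}\quad ZZ^\top\in\Hs.
\]
Then $\Pi_{\C_k(\K)}(Y)=Z$.
\end{lemma}
\begin{proof}
By (i), $P\Xo P\in\B$. The set $\B$ is convex and hereditary, and $P\B P\subseteq\B$. Therefore $P\K P\subseteq\B$. For any $U\in\C_k(\K)$, this gives $PU\in\C_k(\B)$, and so
\[
\|Y-U\|_F\ge\|Y-PU\|_F\ge\|Y-Z\|_F.
\]
By (ii), $Z\in\C_k(\K)$. Hence $Z$ is the projection.
\end{proof}

Below, $M$ and $\tau$ are fixed and $\Xo$ is random. Fix the random seed of an algorithm, and run it for at most $T$ queries with the oracle $\Pi_{\C_k(\B)}$. This \emph{reference run} does not depend on $\Xo$. For each of its queries $Y$, fix a rank-$k$ projector $P$ with $PY=Y$. If (i) and (ii) hold for all these queries, then by induction the true run coincides with the reference run.

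Put $p:=\exp(-\delta^3r(n-k)/21000)$. By a union bound and averaging over the seed, it suffices to prove three statements:
\begin{enumerate}[label=(S\arabic*)]
\item For a fixed rank-$k$ projector $P$, condition (i) fails with probability at most $8p$.
\item A fixed $X\in\B$ lies outside $\Hs$ with probability at most $p$.
\item A fixed symmetric $\widehat X$ achieves the stated accuracy with probability at most $8p$.
\end{enumerate}
The hypotheses of Theorem \ref{thm:lower} give $m\ge r$ and $m\ge6/\delta$.

\subsection{Proof of Theorem \ref{thm:lower}(a)}
Let $s=\lceil\delta r/6\rceil$, so that $s\le r$ and $s\le\delta m/3$. Let $N=m+s$, and let $V$ be a random $N\times s$ frame. Set
\[
\Uo=\begin{pmatrix}I_{r-s}&0\\0&V\end{pmatrix},\qquad \Xo=\Uo U^{\star\top},\qquad
M=\gamma I+\diag(I_{r-s},0),\qquad\tau=r-\frac s\gamma.
\]
Then $A=\gamma I-\diag(0,VV^\top)$. Since $\gamma\ge\Gamma>1$, we have $0\preceq A\preceq\gamma I$.

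For $X\in\B$ we have $\ip AX\le\gamma\tau=\gamma r-s=\ip A\Xo$. Thus $\B\subseteq\Hs$, which proves (S2). Also $\tau\ge1-1/\gamma\ge\delta/2$, so $aI\in\B\subseteq\K$.

For (S1), let $\varphi(V)=\|(I-P)\Uo\|_F$. This function is $1$-Lipschitz, and $\varphi^2=\ip{I-P}\Xo$. Since $\E\Xo\succeq(s/N)I$, we have $\E\varphi^2\ge w:=s(n-k)/N$. On the other hand,
\[
r-\tau=\frac{wN}{\Gamma m}\le w\,\frac{1+\delta/3}{1+\delta}\le\left(1-\frac\delta3\right)w\le\left(1-\frac\delta6\right)^2w.
\]
Lemma \ref{lem:conc} with $u=\delta\sqrt w/6$ bounds the failure probability by $8\exp(-\delta^2s(n-k)/3456)\le8p$.

For (S3), let $\widehat X_{22}$ be the lower right $N\times N$ block of $\widehat X$. The function $\psi(V)=\frac12\|\widehat X_{22}-VV^\top\|_F$ is $1$-Lipschitz on frames, and
\[
\E\psi^2\ge\tfrac14\E\|VV^\top-\tfrac sNI\|_F^2=\tfrac s4\left(1-\tfrac sN\right)\ge\tfrac{3s}{16}.
\]
If $\|\widehat X-\Xo\|_F\le\frac12$, then $\psi\le\sqrt s/4$. Since $(\sqrt3-1)/4>1/6$, this has probability at most $8\exp(-Ns/3456)\le8p$. \qed

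\subsection{Proof of Theorem \ref{thm:lower}(b)}
Let $\theta=\delta/6$, $c=\sqrt{1-\rho^2}$ and $J=\diag(I_r,0)$. Let $V$ be a random $m\times r$ frame. Set
\[
\Uo=\begin{pmatrix}cI_r\\ \rho V\end{pmatrix},\qquad \Xo=\Uo U^{\star\top},\qquad
M=(\gamma-2\theta)I+(1+\theta)J,
\]
\[
\tau=r\left(1-(1-\theta)q\rho^2\right),\qquad X_0=\frac\tau rJ.
\]
We have $A=(\gamma-2\theta)I+\theta J+(J-\Xo)$ and $\|J-\Xo\|_2=\rho\le\theta$. Hence $0\preceq A\preceq\gamma I$.

\medskip\noindent\emph{Proof of (S2).}
Direct calculation gives
\[
\ip A\Xo=r\left(\gamma-\theta-(1+\theta)\rho^2\right)\ge r.
\]
Partition $X\in\B$ into blocks of sizes $r$ and $m$. Then
\begin{align*}
\ip AX&=(\gamma-\theta)\tr X+\rho^2\tr X_{11}-\theta\tr X_{22}-2c\rho\ip{X_{21}}V-\rho^2\ip{X_{22}}{VV^\top}\\
&\le(\gamma-\theta)\tau+r\rho^2-\theta\|X_{21}\|_F^2-2c\rho\ip{X_{21}}V.
\end{align*}
Here we used $X^2\preceq X$, which implies $\|X_{21}\|_F^2\le\tr X_{22}$. The hypothesis $\Gamma\ge2+6\theta$ and the bound $\theta\le1/6$ give
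\[
(\gamma-\theta)(1-\theta)q\ge(2+5\theta)(1-\theta)\ge2+2\theta.
\]
Thus $(\gamma-\theta)\tau\le r(\gamma-\theta)-(2+2\theta)r\rho^2$. Subtracting $\ip A\Xo$, we obtain
\begin{equation}\label{eq:cut}
\ip A{X-\Xo}\le-\theta\left(r\rho^2+\|X_{21}\|_F^2\right)-2c\rho\ip{X_{21}}V.
\end{equation}
By the AM-GM inequality, the right side is nonpositive unless $\ip{X_{21}}V<-\theta\sqrt r\,\|X_{21}\|_F$. By Lemma \ref{lem:conc}, that event has probability at most $\exp(-\theta^2rm/48)\le p$.

\medskip\noindent\emph{Properties of the instance.}
Since $\|V\|_F=\sqrt r$, the right side of \eqref{eq:cut} never exceeds $r\rho^2/\theta\le\rho\ip A\Xo$. This proves the first inclusion in \eqref{eq:sandwich}. The second follows from $\Xo\in(r/\tau)\B$ and $r/\tau\le1/(1-\rho^2)\le1+\rho$. The first inclusion also gives $aI\in\K$.

The point $X_0$ lies in $\B$ and has zero off-diagonal block, so $X_0\in\K$ by \eqref{eq:cut}. With $\alpha=\tau/r\in[c^2,1]$,
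\[
\|X_0-\Xo\|_F^2=r(\alpha^2-2\alpha c^2+1)\le2r\rho^2.
\]

\medskip\noindent\emph{Proof of (S1).}
The function $\varphi(V)=\|(I-P)\Uo\|_F/\rho$ is $1$-Lipschitz. We have
\[
\E\Xo=\diag\left(c^2I_r,\ \rho^2\tfrac rmI_m\right)\succeq\rho^2\tfrac rmI,
\]
so $\E\varphi^2\ge qr$. If (i) fails, then $\varphi^2<(1-\theta)qr$, and hence $\varphi<(1-\theta/2)\sqrt{qr}$. By Lemma \ref{lem:conc}, this has probability at most $8\exp(-\theta^2r(n-k)/384)\le8p$.

\medskip\noindent\emph{Proof of (S3).}
The function $\psi(V)=\|\widehat X_{21}/(c\rho)-V\|_F$ is $1$-Lipschitz, and $\E\psi^2\ge r$. Thus $\psi>\frac{11}{12}\sqrt r$, except with probability $8\exp(-rm/13824)\le8p$. Since $c^2\ge35/36$, in that case
\[
\|\widehat X-\Xo\|_F\ge\sqrt2\,c\rho\,\psi>0.9\,\rho\sqrt{2r}\ge0.9\,\|X_0-\Xo\|_F.
\]
This completes the proof. \qed

\section{Proofs of the upper bounds}

\subsection{Proof of Lemma \ref{lem:relax}}
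For $X\succeq0$, consider the Nystr\"om approximation
\[
\mathcal N(X):=XP(PXP)^\dagger PX=X^{1/2}EX^{1/2},
\]
where $\dagger$ denotes the pseudoinverse and $E$ is the projector onto the range of $X^{1/2}P$. The first expression shows that $\mathcal N(X)$ depends only on $XP$. The second shows that
\[
0\preceq\mathcal N(X)\preceq X,\qquad\rank\mathcal N(X)\le k,\qquad\mathcal N(X)P=XP.
\]
If $XP=X'P$ with $X'\in\K$, then $\mathcal N(X)=\mathcal N(X')\preceq X'$, so $\mathcal N(X)\in\K$. Conversely, if $\mathcal N(X)\in\K$, then $X\in\K_P$. To test membership, we therefore check that $X\succeq0$, write $\mathcal N(X)=YY^\top$ with $Y\in\R^{n\times k}$, and ask whether $\Pi_{\C_k(\K)}(Y)=Y$.

Now let $X\in\K_P$ and $G=\nabla f(\Xo)$. The matrix $D=X-\mathcal N(X)$ satisfies $0\preceq D\preceq X$ and $DP=0$. Hence $\tr D=\ip{I-P}D\le\ip{I-P}X$. Optimality of $\Xo$ gives $\ip G{\mathcal N(X)-\Xo}\ge0$. With \eqref{eq:gamma}, we get
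\[
\ip G{X-\Xo}\ge\ip GD\ge-\gamma\mu\sigma\ip{I-P}X.
\]
Strong convexity of $f$ now gives \eqref{eq:growth}.

Finally, $\Xo\in\K_P$, and $X_P$ minimizes the $\mu$-strongly convex function $F_P$ over $\K_P$. Therefore
\[
f(\Xo)+\gamma\mu\sigma\ip{I-P}\Xo=F_P(\Xo)\ge F_P(X_P)+\tfrac\mu2\|X_P-\Xo\|_F^2\ge f(\Xo)+\mu\|X_P-\Xo\|_F^2,
\]
where the last step is \eqref{eq:growth}. This proves \eqref{eq:relax}. \qed

\subsection{Proof of Lemma \ref{lem:round}}
By scaling, assume $\sigma=1$. Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $X$. By \cite{Fantope}, the projection $W$ has the same eigenvectors and has eigenvalues
\[
w_j=\min\{1,\max\{0,2x_j-\nu\}\},
\]
where $\nu$ is chosen so that $\sum_jw_j=r$.

The eigenvalues $y_j=2x_j-w_j$ of $2X-W$ are nonincreasing in $j$. If $y_j>\nu$, then $w_j=1$, and so $j\le r$. If $y_j<\nu$, then $w_j=0$, and so $j>r$. It follows that
\begin{equation}\label{eq:weights}
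\sum_{j\le r}g(y_j)=\sum_{j\le n}w_jg(y_j)\qquad\text{for every function }g.
\end{equation}
We apply this to
\[
g(y):=\max_{s\ge1}\,(sy+s-s^2)=\begin{cases}y,&y\le1,\\(1+y)^2/4,&y\ge1.\end{cases}
\]
Let $s_1\ge\dots\ge s_r\ge1$ be the nonzero eigenvalues of $\Xo$. The trace inequality for symmetric matrices gives $\ip{2X-W}\Xo\le\sum_{j\le r}s_jy_j$. Using \eqref{eq:weights},
\begin{align*}
e^2-\ip{I-W}\Xo&=\|X\|_F^2-\ip{2X-W}\Xo-\tr\Xo+\|\Xo\|_F^2\\
&\ge\sum_{j\le n}x_j^2-\sum_{j\le r}g(y_j)
=\sum_{j\le n}\left(\frac{(y_j+w_j)^2}4-w_jg(y_j)\right).
\end{align*}
The $j$-th summand equals $(y_j-w_j)^2/4$ if $y_j\le1$, and $(1-w_j)(y_j^2-w_j)/4$ if $y_j\ge1$. Both are nonnegative, which proves the first bound.

Suppose now that $e\le1/4$. Weyl's inequality gives $x_r\ge1-e\ge3/4$ and $x_{r+1}\le1/4$. We may then take $\nu=1/2$, so $W$ is the projector onto the top $r$ eigenvectors of $X$. Partition $\Xo$ into blocks of sizes $r$ and $m$ in the eigenbasis of $X$. Then
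\[
\Xo_{11}\succeq(1-2e)I,\qquad 2\|\Xo_{21}\|_F^2\le e^2.
\]
Since $\Xo$ has rank $r$, we have $\Xo_{22}=\Xo_{21}(\Xo_{11})^{-1}\Xo_{12}$. Hence $\ip{I-W}\Xo=\tr\Xo_{22}\le e^2/(2(1-2e))$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Rescale $X$ and $f$ so that $\mu=\sigma=1$.

\medskip\noindent\emph{Solving one relaxation.}
We use the following consequence of \cite[Theorem 4.3.13]{GLS}. Suppose that a convex body is given by a membership oracle, together with known inner and outer balls. For a Lipschitz convex function, a deterministic algorithm finds a point within $\zeta$ of the body whose value is at most the minimum plus $\zeta$. The number of calls is polynomial in the dimension and in the logarithms of the radii, the Lipschitz constant and $1/\zeta$.

Apply this to $F_P$ on $\K_P\cap\{\|X\|_F\le R(1+\sqrt\gamma)\}$. This body contains the ball of radius $a/2$ around $aI/2$, and it contains $X_P$ by \eqref{eq:relax}. On a unit neighborhood of the body, the Lipschitz constant of $F_P$ is polynomial in $n$ and $\Lambda$. By strong convexity and Lemma \ref{lem:relax}, we can therefore compute both $X_P$ and $F_P(X_P)$ to accuracy $\zeta$ with $\mathrm{poly}(n,\log(\Lambda/\zeta))$ queries.

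\medskip\noindent\emph{Parts (a) and (b).}
Let $e_t=\|X_t-\Xo\|_F$ in Algorithm \ref{alg}. With exact solves, convexity and \eqref{eq:relax} give
\[
e_{t+1}^2\le\gamma\sum_jw_j\ip{I-P_j}\Xo=\Gamma\ip{I-W_t}\Xo.
\]
In case (a), Lemma \ref{lem:round} yields $e_{t+1}^2\le(1-\delta)e_t^2$, and $e_0\le R$. In case (b), as long as $e_t\le\delta/8$, it yields
\[
e_{t+1}^2\le\frac{1-\delta/2}{1-\delta/4}\,e_t^2\le\left(1-\frac\delta4\right)e_t^2.
\]
With solves of accuracy $\zeta=\delta^2\varepsilon/64$, both cases give $e_{t+1}\le(1-\delta/8)e_t+\zeta$. This recursion preserves the bound $e_t\le\delta/8$, and it reaches $e_t\le\varepsilon$ within $O(\delta^{-1}\log(\Lambda/\varepsilon))$ iterations. Each iteration solves at most $n$ relaxations.

\medskip\noindent\emph{Part (c).}
Suppose that we know $X$ and a number $e\le1/4$ with $\|X-\Xo\|_F\le e$. We show how to reduce this bound by a constant factor. Work in the eigenbasis of $X$, and let $\Sigma$ be the diagonal matrix of its top $r$ eigenvalues. As in the proof of Lemma \ref{lem:round},
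\[
\Sigma\succeq\tfrac34I,\qquad\tfrac23\Sigma\preceq\Xo_{11}\preceq\tfrac43\Sigma,\qquad\tr\Xo_{22}\le e^2.
\]
Consider the $m$ cyclic windows $S$ of $n-k$ consecutive indices among the last $m$ coordinates. By averaging, one of them satisfies $\tr\Xo_{SS}\le qe^2$. For this window let $H^\star=\Xo_{S1}(\Xo_{11})^{-1}\in\R^{(n-k)\times r}$, where the subscript $1$ denotes the first $r$ coordinates. Then $\Xo_{SS}=H^\star\Xo_{11}H^{\star\top}$, and so
\[
\|H^\star\Sigma^{1/2}\|_F^2\le\omega^2:=\tfrac32qe^2.
\]
In the norm $H\mapsto\|H\Sigma^{1/2}\|_F$, take a net of the ball of radius $\omega$ at resolution $\omega/(4\sqrt\Gamma)$. By the usual volume bound, $(1+8\sqrt\Gamma)^{r(n-k)}$ points suffice.

For each window $S$ and net point $H$, let $B$ be the matrix of the map $x\mapsto x_S-Hx_1$. Let $P$ be the projector onto $\ker B$, which has rank $k$. Since $BB^\top\succeq I$, we have $I-P\preceq B^\top B$. For the good window and the net point nearest to $H^\star$,
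\[
\ip{I-P}\Xo\le\tr\left((H^\star-H)\Xo_{11}(H^\star-H)^\top\right)\le\frac43\cdot\frac{\omega^2}{16\Gamma}=\frac{e^2}{8\gamma}.
\]
For this candidate, $F_P(X_P)\le F_P(\Xo)\le f(\Xo)+e^2/8$.

Solve the relaxation for every candidate, and keep the $X_P$ with the least value $F_P(X_P)$. By \eqref{eq:growth}, it lies within $e/2$ of $\Xo$. With solves of accuracy $\zeta=\varepsilon^2/100$, the bound becomes $(e^2/4+4\zeta)^{1/2}+\zeta$, which is at most $3e/4$ while $e\ge\varepsilon$. Repeating $O(\log(1/\varepsilon))$ times proves (c). \qed

\section{Proofs for \palgo}

\subsection{Proof of Theorem \ref{thm:fgd}}
Let $U\in\C$ satisfy
\begin{equation}\label{eq:region}
d:=\dist(U,\Uo)\le\frac\delta8\sqrt{\frac{\mu\sigma}L}.
\end{equation}
Choose the factor $\Uo$ nearest to $U$, and put $\Delta=U-\Uo$. Then $\Uo\in\C$, and $U^{\star\top}\Delta$ is symmetric. Write
\[
X=UU^\top,\quad G=\nabla f(\Xo),\quad e=\|X-\Xo\|_F,\quad h=f(X)-f(\Xo),\quad D=\mu\sigma d^2.
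\]
We show that the potential $\Psi:=d^2+\eta h$ contracts. A subscript $+$ refers to the next iterate.

\medskip\noindent\emph{Step 1: correlation with the error.}
Since $U^{\star\top}\Delta$ is symmetric,
\[
\|\Uo\Delta^\top+\Delta U^{\star\top}\|_F^2=2\|\Uo\Delta^\top\|_F^2+2\|U^{\star\top}\Delta\|_F^2\ge2\sigma d^2.
\]
Hence $e\ge\sqrt{2\sigma}\,d-d^2$. With optimality of $\Xo$ and \eqref{eq:region}, this gives
\begin{equation}\label{eq:h}
h\ge\tfrac\mu2e^2\ge\left(1-\tfrac{3\delta}{16}\right)D.
\end{equation}
Let $\beta=\ip{\nabla f(X)}{X-\Xo}-h$. Strong convexity gives $\beta\ge\frac\mu2e^2$, and convexity with smoothness gives $\|\nabla f(X)-G\|_F^2\le2L\beta$. Therefore
\[
\|\nabla f(X)-G\|_F\,d^2\le\tfrac\delta8\beta+\tfrac{4L}\delta d^4\le\tfrac\delta8\beta+\tfrac\delta{16}D.
\]
We now use the decomposition from \cite{BKS,Park}:
\[
S:=2\ip{\nabla f(X)U}\Delta=\ip{\nabla f(X)}{X-\Xo}+\ip{\nabla f(X)}{\Delta\Delta^\top}.
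\]
By \eqref{eq:gamma}, $\ip G{\Delta\Delta^\top}\ge-(2-\delta)D$. Combining these estimates,
\begin{equation}\label{eq:S1}
S\ge h+\left(1-\tfrac\delta8\right)\beta-(2-\delta)D-\tfrac\delta{16}D\ge h-\left(1-\tfrac{5\delta}8\right)D.
\end{equation}
Applying \eqref{eq:h} to the portion $(1-\delta/4)h$ of the first term gives
\begin{equation}\label{eq:S2}
S\ge\tfrac\delta4h+\tfrac{3\delta}{16}D\ge\tfrac\delta6(h+D).
\end{equation}

\medskip\noindent\emph{Step 2: one projected step.}
Let $s=\|\Uo\|_2$. Since $d\le s/8$, we have $\|U\|_2\le9s/8$ and $e\le17sd/8$. The point $\Uo$ minimizes $f(UU^\top)$ over the convex set $\C$, so it is a fixed point of the iteration. Projections are nonexpansive, and hence
\[
\|U_+-\Uo\|_F\le d+\eta\left(\|G\|_2\,d+Le\|U\|_2\right)\le2d.
\]
In particular, $\|U_+\|_2\le5s/4$. Put $Z=U_+-U$. Then $\|X_+-X\|_F\le(19s/8)\|Z\|_F$, and $\|\nabla f(X)\|_2\le\|G\|_2+\frac{17}{64}Ls^2$. Smoothness gives
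\begin{align*}
h_+&\le h+2\ip{\nabla f(X)U}Z+\left(\|\nabla f(X)\|_2+\tfrac{361}{128}Ls^2\right)\|Z\|_F^2\\
&\le h+2\ip{\nabla f(X)U}Z+\eta^{-1}\|Z\|_F^2.
\end{align*}
The point $U_+$ minimizes the $(2/\eta)$-strongly convex function $V\mapsto2\ip{\nabla f(X)U}{V-U}+\eta^{-1}\|V-U\|_F^2$ over $\C$. Comparing with $V=\Uo$,
\[
2\ip{\nabla f(X)U}Z+\eta^{-1}\|Z\|_F^2\le-S+\eta^{-1}\left(d^2-\|U_+-\Uo\|_F^2\right).
\]
Together, the last two displays give $\Psi_+\le\Psi-\eta S$.

\medskip\noindent\emph{Step 3: induction.}
Since $\eta\mu\sigma\le1$, inequalities \eqref{eq:S1} and \eqref{eq:S2} imply, respectively,
\[
\Psi_+\le2d^2\qquad\text{and}\qquad\Psi_+\le\left(1-\frac{\delta\eta\mu\sigma}6\right)\Psi.
\]
The first bound gives $\Psi_1\le2\dist(U_0,\Uo)^2\le\delta^2\mu\sigma/(72L)$, so $U_1$ satisfies \eqref{eq:region}. By the second bound and induction, every later iterate satisfies \eqref{eq:region}, and $\Psi_t$ decreases at the stated rate. The theorem follows from $\dist(U_t,\Uo)^2\le\Psi_t$. \qed

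\subsection{Proof of Proposition \ref{prop:l1}}
Fix $C>\gamma/(\gamma-2)$ and $\lambda=1+C$. Here $m=n-1$, and $\mathbf 1$ denotes an all-ones vector. Set
\[
u^\star=\left(1,\ \tfrac Cm\mathbf 1\right),\qquad\Xo=u^\star u^{\star\top},\qquad M=\Xo+\tfrac\gamma n\mathbf 1\mathbf 1^\top.
\]
For $X\in\K$,
\begin{equation}\label{eq:l1}
f(X)-f(\Xo)=\tfrac12\|X-\Xo\|_F^2+\tfrac\gamma n\left(\lambda^2-\mathbf 1^\top X\mathbf 1\right),
\end{equation}
and both terms are nonnegative. Thus $\Xo$ is optimal. Since $\nabla f(\Xo)=-\frac\gamma n\mathbf 1\mathbf 1^\top\succeq-\gamma I$ and $\|u^\star\|\ge1$, condition \eqref{eq:gamma} holds.

Consider the points $u(x)=\left(x,-\frac{\lambda-x}m\mathbf 1\right)$ for $x\in[\frac12,\frac32]$, which lie on the boundary of the $\ell_1$ ball. Let $u=u(x_n)$ minimize $f(uu^\top)$ among them. At $x=1$, the value of \eqref{eq:l1} is $O_\gamma(1/n)$. Hence $\|uu^\top-\Xo\|_F=O_\gamma(n^{-1/2})$. In particular $x_n\to1$, so $x_n$ is an interior minimizer for large $n$. The sign pattern of $u$ shows that $uu^\top\ne\Xo$.

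The vector
\[
g:=\nabla f(uu^\top)u=\|u\|^2u-\ip u{u^\star}u^\star-\tfrac\gamma n(\mathbf 1^\top u)\mathbf 1
\]
has the form $(g_1,g_2\mathbf 1)$. Stationarity in $x$ gives $g_1+g_2=0$. Moreover,
\[
mg_2=-\|u\|^2(\lambda-x_n)-C\ip u{u^\star}-\tfrac{\gamma m}n(2x_n-\lambda)\ \longrightarrow\ (\gamma-2)C-\gamma>0.
\]
So for large $n$ we have $-g=g_2\operatorname{sign}(u)$ with $g_2>0$. This vector lies in the normal cone of the $\ell_1$ ball at $u$. Hence $u-\eta g$ projects to $u$ for every $\eta>0$. \qed

\end{document}
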